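# Approximate Leave-One-Out Down to Interpolation: A Sharp Threshold and a Dual Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leave-one-out cross validation for
$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda R(\beta),$$
where $R$ is a non-differentiable seminorm and $p>n$ are large and comparable. The approximate leave-one-out formula (ALO) for this problem deteriorates in experiments when $\lambda$ is small. We determine where it stops working. For the LASSO and the fused LASSO, ALO is consistent if and only if the residual degrees of freedom $n-\mathrm{df}$ diverge, however slowly. At the threshold, $n-\mathrm{df}$ is asymptotically Poisson. We also show that the leave-one-out residuals remain equal to an explicit rescaling of the dual solution, up to a vanishing error. This holds for a broad class of regularizers and includes the interpolating case $\lambda=0$, such as basis pursuit. No ridge term or sparsity is assumed. The features may be dependent and non-Gaussian, with unequal leverages, provided the data contain a small Gaussian component.

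## 1 Introduction

### 1.1 Motivation

Leave-one-out cross validation (LOOCV) requires $n$ refits. Wang, Zhou, Maleki, Lu and Mirrokni [1] proposed formulas that avoid these refits for non-differentiable problems. For least squares, their dual approach approximates the $i$th leave-one-out residual by
$$\tilde r_i=\frac{y_i-x_i^\top\hat\beta}{J_{ii}},\tag{1}$$
where $J$ is the Jacobian of $y\mapsto y-X\hat\beta$. Its trace $d=\operatorname{tr}J$ equals $n-\mathrm{df}$. For the LASSO, $d$ is $n$ minus the number of selected variables.

In the experiments of [1], formula (1) follows LOOCV closely, except that it bends upward when $n<p$ and $\lambda$ is small. The authors attribute this to small values of $J_{ii}$ and ask for a modification that works in this range. Three questions arise. How small can $d$ be before (1) fails? What happens at that point? What replaces (1) for an interpolator, where it reads $0/0$?

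We answer these questions in the proportional regime.

- For the LASSO and its fused variants, (1) is consistent exactly when $d\to\infty$ (Theorem 4.1). It therefore remains valid for a model with $n-\log\log n$ variables.
- At the threshold, $d$ is asymptotically Poisson with some mean $\mu$ (Theorem 4.3). For Gaussian data, (1) then multiplies each leave-one-out residual by a factor distributed as $\mu/\chi^2_d$ (Theorem 4.4).
- Only the denominator of (1) is at fault. The dual solution, divided by explicit weights, gives the leave-one-out residuals even at $\lambda=0$ (Theorem 3.1).

Near the threshold, $J_{ii}$ is barely larger than $1/n$. We need it to small relative error, although it depends on a selected model of almost $n$ variables. Additive error bounds cannot provide this.

### 1.2 Other Related Work

Rahnama Rad and Maleki [2] proved that ALO is accurate for smooth problems. Non-smooth results cover the elastic net [3], block penalties [4, 6], and every finite strongly convex penalty [5]. These guarantees assume Gaussian features and strong convexity, and some attain the rate $n^{-1/2}$.

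The closest result without strong convexity is in Bellec [4, Section 2]. It shows that the ALO risk estimate of the LASSO is consistent for Gaussian data in a regime where $d/n$ stays away from zero. We treat every order of growth of $d$ and allow non-Gaussian data, but we do not pursue rates.

For the minimum $\ell_2$-norm interpolator there is an exact leave-one-out formula [7]. Theorem 3.1 is its asymptotic counterpart for non-Euclidean norms. Li and Wei [8] computed the limiting risk of basis pursuit under Gaussian designs. Tan and Bellec [9] use dual iterates to estimate the risk along a fixed number of steps of a primal-dual algorithm.

Several ideas in our proofs come from earlier work. Smoothing the regularizer comes from [1], and the analysis of a Newton step follows [2]. Gordon's inequality was used to control approximate minimizers of the Gaussian LASSO in [11, 12]. Our Gaussian component is the assumption of smoothed analysis [14]. Theorem 4.2 is related to eigenstate thermalization [15], although we need a bound that is uniform over exponentially many submatrices. The change of variables behind the Poisson law is a Gaussian Steiner formula in the spirit of [16]. The rotation argument for Gaussian data is taken from [4].

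### 1.3 Organization of the Paper

Section 2 gives the setting. Section 3 presents the dual formula, and Section 4 the threshold. Section 5 treats specific regularizers and modifies ALO for small tuning. Section 6 discusses limitations, and Section 7 contains the proofs.

### 1.4 Notation

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A constant $B\ge1$ is fixed, and $c,C>0$ denote constants depending only on $B$ unless stated otherwise. Limits are taken as $n\to\infty$. The distribution of the data, $R$, $\lambda$ and the index $i$ are deterministic and may depend on $n$. We write $Z\asymp_P1$ when both $Z$ and $1/Z$ are $O_P(1)$. For a subspace $T\subset\mathbb R^p$ with orthonormal basis $U_T$, put $X_T=XU_T$.

## 2 Preliminaries

### 2.1 Problem Description

**Assumption 2.1.** We have $(1+1/B)n\le p\le Bn$. The observations are i.i.d., with
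$$x_i=m_i+\tau g_i/\sqrt n,\qquad y_i=u_i+\sigma\varepsilon_i,\qquad \tau,\sigma\in[1/B,B].$$
Here $(g_i,\varepsilon_i)\sim N(0,I_{p+1})$ is independent of $(m_i,u_i)$. Moreover, $\mathbb E e^{u_i^2/B^2}\le2$ and $\mathbb E e^{n(m_i^\top v)^2/B^2}\le2$ for every unit vector $v$.

In matrix form, $X=M+\tau G/\sqrt n$. Only the one-dimensional marginals of $m_i$ are restricted, and no regression model is imposed. The assumption also covers a linear response $x_i^\top\beta^*$ plus Gaussian noise of constant variance, if $\|\beta^*\|=O(\sqrt n)$. Indeed, the Gaussian part of $(\sqrt n x_i,y_i)$ then has covariance at least $cI$, so an isotropic component can be split off.

**Assumption 2.2.** The function $R$ is a seminorm with $R(\beta)\le B\sqrt n\|\beta\|$. For $1/n\le\rho\le1$, the set $\mathcal S_\rho=\{v:\|v\|\le1,\ R(v)\le\rho\sqrt n\}$ satisfies
$$\mathbb E\sup_{v\in\mathcal S_\rho}g^\top v\le B\rho^{1/4}\sqrt n,\qquad g\sim N(0,I_p).$$

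Both assumptions are in force throughout. Section 5 verifies the second for standard regularizers.

For $0\le\lambda\le B$, let $\hat\beta$ minimize
$$P(\beta)=\frac{\|y-X\beta\|^2}{2\lambda}+R(\beta),$$
and let $P^*$ be the minimum. At $\lambda=0$, the first term means the constraint $X\beta=y$. Let $\hat\beta^{/i}$ be any minimizer without observation $i$, chosen as a measurable function of the other observations. The leave-one-out residual is $r_i=y_i-x_i^\top\hat\beta^{/i}$.

We call ALO *consistent* if $\tilde r_i-r_i=o_P(1)$, with the convention $\tilde r_i=\infty$ when $J_{ii}=0$. Consistency implies $n^{-1}\sum_i|\phi(\tilde r_i)-\phi(r_i)|=o_P(1)$ for every bounded, uniformly continuous error function $\phi$.

### 2.2 Primal and Dual Correspondence

The dual solution $\hat\theta$ maximizes $y^\top\theta-\lambda\|\theta\|^2/2$ over
$$\Delta=\{\theta:\theta^\top X\beta\le R(\beta)\text{ for all }\beta\}.$$
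It is a subgradient of the convex function $y\mapsto P^*$, so it is almost surely unique. For $\lambda>0$, the residual $y-X\hat\beta=\lambda\hat\theta$ is the projection of $y$ onto $\lambda\Delta$. Hence $0\preceq J\preceq I$, and (1) reads $\tilde r_i=\hat\theta_i/(J_{ii}/\lambda)$. If $R$ is polyhedral, $J$ is almost surely an orthogonal projection of rank $d$.

### 2.3 A Smoothed Problem

Put $h=n^{-1/100}$ and $\bar\lambda=\max(\lambda,h)$. Choose a convex function $S$ such that $|S-R|\le Chn$, $\|\nabla S\|\le C\sqrt n$, and $\nabla S$ is $(C/h)$-Lipschitz. The Moreau envelope of $R$ with parameter $h$ is one choice. Define
$$R_h(\beta)=\mathbb E\,S(\beta+hZ),\qquad P_h(\beta)=\frac{\|y-X\beta\|^2}{2\bar\lambda}+R_h(\beta)+\frac h2\|\beta\|^2,$$
where $Z\sim N(0,I_p)$. Note that $|R_h-R|\le Chn$.

Let $\beta_h$ be the minimizer, $P_h^*$ the minimum, and $\theta_h=(y-X\beta_h)/\bar\lambda$. Set
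$$\Gamma=\nabla^2R_h(\beta_h)+hI,\qquad A=(\Gamma+X^\top X/\bar\lambda)^{-1},\qquad K=(\bar\lambda I+X\Gamma^{-1}X^\top)^{-1}.$$
Then $K=\partial\theta_h/\partial y=I/\bar\lambda-XAX^\top/\bar\lambda^2$.

## 3 Leave-One-Out in the Dual Domain

Our first result concerns the residuals and the dual solution of the original, non-smooth problem. The smoothed problem only supplies the weights.

**Theorem 3.1.** For every sequence $\lambda\in[0,B]$, we have $K_{ii}\asymp_P1$, $\hat\theta_i-\theta_{h,i}=o_P(1)$, and
$$r_i=\frac{\hat\theta_i}{K_{ii}}+o_P(1).$$

For basis pursuit, every training residual is zero and $\hat\theta$ is piecewise constant in $y$. Linearizing at the solution therefore gives no information. The theorem shows that the dual certificate of this linear program still carries the leave-one-out errors.

## 4 Range of Validity of the ALO Formula

### 4.1 The Threshold

We say that $R$ is of *fused type* if $R(\beta)=\|D\beta\|_1$, every row of $D$ has the form $e_j^\top$ or $(e_j-e_k)^\top$, and every coordinate occurs in at most $B$ rows. The LASSO is the case $D=I$.

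**Theorem 4.1.** If $R$ is of fused type and $\lambda\in[0,B]$, the following are equivalent:

1. ALO is consistent.
2. $d\to\infty$ in probability.
3. $n\lambda\to\infty$.

By Theorem 3.1, proving consistency amounts to showing that $J_{ii}/\lambda$ is close to $K_{ii}$. These matrices can be very different, since $J$ may have rank $\log\log n$ while $K$ has full rank. However, both nearly annihilate the same $n-o(n)$ feature directions when $\lambda\to0$. The next result shows that this determines their normalized diagonals.

**Theorem 4.2.** Fix $L$, and let $\mathcal T$ be a deterministic family of at most $e^{Ln}$ subspaces of $\mathbb R^p$. There are constants $\gamma_0,C>0$, depending on $B$ and $L$, for which the following holds with probability tending to one. For every $T\in\mathcal T$ with $\gamma:=1-\dim T/n\in[0,\gamma_0]$, there is a vector $\pi\in\mathbb R^n$ such that
$$\sum_i|\Omega_{ii}-\pi_i|\le C\big(\operatorname{tr}(X_T^\top\Omega X_T)+\|\Omega\|+\gamma^2\big)^{1/4}$$
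for all positive semidefinite $\Omega$ with trace one.

For $\Omega=J/d$, the term $\|\Omega\|$ equals $1/d$. This is the source of the condition $d\to\infty$.

### 4.2 The Critical Window

**Theorem 4.3.** Let $R$ be polyhedral, $\lambda>0$ and $n\lambda=O(1)$. Put $\mu=\mathbb E[d\mid X,u]$. Then $\mu/(n\lambda)\asymp_P1$. The total variation distance between the law of $d$ given $(X,u)$ and the Poisson law with mean $\mu$ tends to zero in probability. In particular, ALO is not consistent.

### 4.3 Gaussian Data

For Gaussian data we can describe the error exactly.

**Theorem 4.4.** Suppose in addition that $(x_i,y_i)$ is a centered Gaussian vector.

1. For every sequence $\lambda\in[0,B]$, $r_i=(n/\operatorname{tr}K)\,\hat\theta_i+o_P(1)$.
2. If $n\lambda\to\infty$, ALO is consistent for every $R$ satisfying Assumption 2.2.
3. If $R$ is polyhedral and $n\lambda$ stays between two positive constants, then on the event $d\ge1$,
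$$\tilde r_i=\frac{\mu}{Q_i}\,r_i+o_P(1),\qquad Q_i=nJ_{ii}.$$
Given $d$, the law of $Q_i$ converges to $\chi^2_d$.

The factor $\mu/\chi^2_d$ has second moment $\mu^2/((d-2)(d-4))$ for $d>4$, and infinite second moment otherwise. This agrees with the upward bend reported in [1].

## 5 Applications

### 5.1 Examples of Regularizers

The Lipschitz bound in Assumption 2.2 is immediate in each case below, so we check the second condition, enlarging $B$ if necessary.

**LASSO.** Let $z\in\mathbb R^p$ have centered Gaussian coordinates with variances at most $s^2$. For $t>0$,
$$z^\top a\le ts\|a\|_1+\|a\|\,\|(|z|-ts)_+\|,\qquad \mathbb E\|(|z|-ts)_+\|\le s\sqrt p/t.\tag{2}$$
Taking $s=1$ and $t=\rho^{-1/2}$ gives the bound $C\sqrt{\rho n}$. The same bound holds for norms within a constant factor of $\ell_1$. These include the group LASSO with bounded groups and SLOPE with weights between two positive constants.

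**Fused LASSO.** Divide the coordinates into blocks of length $l=\lceil\rho^{-1/2}\rceil$. The projection of $g$ onto blockwise constant vectors has expected norm at most $C\sqrt{n/l}$. By summation by parts, the rest of $g^\top v$ equals $\sum_jz_j(v_j-v_{j+1})$ with $\operatorname{Var}z_j\le l$. By (2), this contributes at most $C\sqrt{l\rho n}$. The total is at most $C\rho^{1/4}\sqrt n$.

Connected graphs of bounded degree are also covered. Along a depth-first ordering, the chain variation is at most twice the graph variation [17].

**Nuclear norm.** For $q\times q$ matrices and $R=\sqrt q\,\|\cdot\|_*$, duality with the operator norm gives the bound $2\rho\sqrt n$.

### 5.2 ALO for Small Tuning

For all these regularizers, $\hat\theta_i/K_{ii}$ is a modification of ALO that is valid on $[0,B]$. For the LASSO and its fused variants, no smoothing is needed.

**Corollary 5.1.** Let $R$ be of fused type and $\lambda\in[0,B]$. Then formula (1), evaluated at $\max(\lambda,n^{-1/2})$, equals the leave-one-out residual at $\lambda$ up to $o_P(1)$.

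Indeed, the smoothed problem is the same for all $\lambda\le h$. By Theorem 3.1, the leave-one-out residuals at these values all equal $\theta_{h,i}/K_{ii}+o_P(1)$. Theorem 4.1 applies at $\max(\lambda,n^{-1/2})$.

## 6 Discussion

**The Gaussian component.** Its size may be any fixed positive number, but our proofs need it. We do not cover purely discrete designs.

**Other regularizers.** For non-Gaussian data, we prove consistency of the unmodified formula only for regularizers of fused type. Failure below the threshold is proved only for polyhedral regularizers. The $\ell_\infty$ penalty considered in [1] falls outside Assumption 2.2.

**Mode of convergence.** The results hold along arbitrary deterministic sequences of tuning parameters. They do not give simultaneous control over a path, and they do not control the rare large values of $\tilde r_i$ that matter for unbounded error functions. The bandwidth $h$ was chosen for convenience in the proofs.

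## 7 Proofs of the Main Results

By passing to subsequences, we may assume that $\lambda$ converges. We repeatedly use the following fact. If $Z_1,\dots,Z_n$ are exchangeable and $n^{-1}\sum_i|Z_i|$ is $O_P(1)$ or $o_P(1)$, then so is $Z_i$.

Besides standard Gaussian inequalities, we need three tools.

**Gordon's inequality [10].** Let $\mathcal U,\mathcal W$ be compact, let $\psi$ be continuous, and let $G,g,\xi$ have independent standard normal entries. For every $t$,
$$\mathbb P\Big(\min_{v\in\mathcal U}\max_{w\in\mathcal W}\{w^\top Gv+\psi(v,w)\}<t\Big)\le2\,\mathbb P\Big(\min_{v\in\mathcal U}\max_{w\in\mathcal W}\{\|v\|g^\top w+\|w\|\xi^\top v+\psi(v,w)\}\le t\Big).$$

**Stein's formulas [13].** For Lipschitz $f:\mathbb R^n\to\mathbb R^n$ and $\varepsilon\sim N(0,I_n)$, the variable $\varepsilon^\top f(\varepsilon)-\operatorname{div}f(\varepsilon)$ has mean zero and variance at most $\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_F^2$.

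**Small balls.** If a Gaussian vector $Z$ has arbitrary mean and at least $k$ covariance eigenvalues that are at least $s^2$, bounding its density gives
$$\mathbb P(\|Z\|\le ts\sqrt k)\le(2t)^k.\tag{3}$$

### 7.1 Size of the Solutions

Let $\beta_h^{/i}$ minimize $P_h$ without observation $i$. Define
$$\Psi_h(\beta,\theta)=\theta^\top(y-X\beta)-\tfrac{\bar\lambda}2\|\theta\|^2+R_h(\beta)+\tfrac h2\|\beta\|^2,$$
$$\Psi_0(\beta,\theta)=\theta^\top(y-X\beta)-\tfrac{\lambda}2\|\theta\|^2+R(\beta).$$
Their saddle points are $(\beta_h,\theta_h)$ and $(\hat\beta,\hat\theta)$. On balls of radius $O(\sqrt n)$,
$$|\Psi_h-\Psi_0|=O(hn).\tag{4}$$

**Lemma 7.1.** With probability tending to one:

1. $\|X\|\le C$, $\|X^\top\theta\|\ge c\|\theta\|$ for all $\theta$, and $\sum_j(y_j^4+u_j^4)\le Cn$.
2. Minimizers $\hat\beta$ and $\hat\beta^{/i}$ exist. All of them, the vectors $\beta_h,\beta_h^{/i},\theta_h$, and all points of $\Delta$ have norm at most $C\sqrt n$.
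3. $P^*\ge cn$, $P_h^*=P^*+O(hn)$, and
$$y^\top\hat\theta=P^*+\tfrac\lambda2\|\hat\theta\|^2,\qquad y^\top\theta_h=P^*+\tfrac{\bar\lambda}2\|\theta_h\|^2+O(hn).\tag{5}$$

*Proof.* The upper bounds in part 1 are standard for sub-Gaussian data. For a unit vector $\theta$, (3) gives $\mathbb P(\|X^\top\theta\|\le s)\le(Cs)^p$. A net with $(C/s)^n$ points proves the lower bound for a small constant $s$, because $p\ge(1+1/B)n$.

Let $X_{-i}$ be $X$ without row $i$. For a unit vector $v$, (3) gives $\mathbb P(\|X_{-i}v\|\le s)\le e^{-n}$ for a small constant $s$. By Sudakov's inequality, the unit vectors in $\mathcal S_\rho$ have an $(s/C)$-net with at most $\exp(C\rho^{1/2}n/s^2)$ points. For a small constant $\rho$, we obtain $\|X_{-i}v\|\ge s/2$ for all these vectors. Thus
$$\|\beta\|\le C\big(\|X_{-i}\beta\|+R(\beta)/\sqrt n\big)\quad\text{for all }\beta.$$

Each of the four primal objectives is at most $Cn$ at $X^\top(XX^\top)^{-1}y$. On the corresponding sublevel sets, $R(\beta)\le Cn$ and $\|X_{-i}\beta\|\le C\sqrt n$. This proves the primal claims in part 2. The dual claims follow from part 1, since $\|X^\top\theta\|\le B\sqrt n$ on $\Delta$ and $X^\top\theta_h=\nabla R_h(\beta_h)+h\beta_h$.

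For part 3, write $\|\hat\beta\|\le C_1\sqrt n$ and suppose that $R(\hat\beta)\le C_1\rho n$. Then $\hat\beta\in C_1\sqrt n\,\mathcal S_\rho$. Given $X$, the Sudakov–Fernique inequality and Gaussian concentration show that $\varepsilon^\top X\beta\le\sigma n/4$ on this set, if $\rho$ is a small constant. Since $\varepsilon^\top y\ge\sigma n/2$ with probability tending to one, we get $\|y-X\hat\beta\|\ge c\sqrt n$. This is impossible for $\lambda=0$ and gives $P^*\ge cn$ otherwise. If instead $R(\hat\beta)>C_1\rho n$, the bound on $P^*$ is immediate.

The comparison of $P_h^*$ with $P^*$ follows from (4). The first identity in (5) is duality. For the second, note that $\beta_h$ minimizes $f(\beta)=R_h(\beta)+h\|\beta\|^2/2-\theta_h^\top X\beta$. We have $f(\beta_h)\le f(0)\le Chn$. Homogeneity of $R$ gives $f(\beta_h)\le f(2\beta_h)\le2f(\beta_h)+Chn$. Hence $f(\beta_h)=O(hn)$, and (5) follows from $P_h^*=\Psi_h(\beta_h,\theta_h)$. ∎

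### 7.2 Leave-One-Out for the Smoothed Problem

The next lemma lets us handle non-separable regularizers.

**Lemma 7.2.** We have $\|\nabla^2R_h(v)-\nabla^2R_h(v')\|_F\le Ch^{-2}\|v-v'\|$. Moreover, let $b$ be fixed, and let $(w,z)$ be a bounded random pair of vectors with an independent copy $(w',z')$. Then
$$\mathbb E\big\|(\nabla^2R_h(b+z)-\nabla^2R_h(b))w\big\|^2\le\frac{C\sqrt p}{h^2}\Big(\mathbb E\,(w^\top w')^2\big(e^{z^\top z'/h^2}-1\big)^2\Big)^{1/2}.$$

*Proof.* By symmetry of third derivatives, the derivative of $\nabla^2R_h$ in direction $a$ is $h^{-1}\mathbb E[\nabla^2S(v+hZ)\,aZ^\top]$. Bessel's inequality bounds its Frobenius norm by $Ch^{-2}\|a\|$.

For the second claim, define an operator on square-integrable $\mathbb R^p$-valued functions of $Z$ by $\mathcal Df=\mathbb E_Z[\nabla^2S(b+hZ)f(Z)]$. It has norm at most $C/h$ and rank at most $p$. The vector to be bounded equals $\mathcal Df$ with
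$$f(Z)=w\big(e^{z^\top Z/h-\|z\|^2/(2h^2)}-1\big).$$
Cauchy–Schwarz for the Hilbert–Schmidt inner product gives
$$\mathbb E\|\mathcal Df\|^2=\langle\mathcal D^*\mathcal D,\mathbb E f\otimes f\rangle\le Ch^{-2}\sqrt p\,\big(\mathbb E\langle f,f'\rangle^2\big)^{1/2}.$$
Finally, $\langle f,f'\rangle=w^\top w'(e^{z^\top z'/h^2}-1)$. ∎

Let $F$ be $P_h$ without observation $i$. Put $A_i=\nabla^2F(\beta_h^{/i})^{-1}$ and $r_i^h=y_i-x_i^\top\beta_h^{/i}$.

**Lemma 7.3.** We have $\|\beta_h-\beta_h^{/i}\|=O_P(1/h)$, and
$$1/K_{ii}=\bar\lambda+x_i^\top A_ix_i+o_P(1),\qquad \theta_{h,i}/K_{ii}=r_i^h+o_P(1).$$

*Proof.* Write $b=\beta_h^{/i}$, $x=x_i$ and $t=\theta_{h,i}$. Then $\nabla F(b)=0$ and $\nabla F(\beta_h)=tx$. Both $t$ and $\|x\|$ are $O_P(1)$ by Lemma 7.1. The first claim follows because $F$ is $h$-strongly convex.

It suffices to work on $\mathcal E=\{|t|\le L,\ \|x\|\le L\}$ for fixed $L$, allowing constants to depend on $L$. Condition on the other observations. Put $w=1_{\mathcal E}A_ix$ and $N(z)=\nabla^2R_h(b+z)-\nabla^2R_h(b)$.

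For an independent copy $w'$, the variable $w^\top w'$ is sub-Gaussian with scale $Ch^{-2}n^{-1/2}$. Apply Lemma 7.2 with $z=stw$, using $|e^a-1|\le|a|e^{|a|}$ and $h^{-4}n^{-1/2}\to0$. This gives
$$\mathbb E\|N(stw)w\|^2\le Ch^{-8}n^{-1/2}\qquad(0\le s\le1).$$
On $\mathcal E$,
$$\nabla F(b+tw)-tx=t\int_0^1N(stw)w\,ds.$$
Strong convexity therefore gives $\|\beta_h-b-tw\|=O_P(h^{-5}n^{-1/4})$. Combining this with the first part of Lemma 7.2 yields
$$\|\nabla^2F(\beta_h)^{-1}x-w\|\le h^{-1}\|N(\beta_h-b)w\|=O_P(h^{-9}n^{-1/4})=o_P(1).$$
The remaining claims follow from $r_i^h=\bar\lambda t+x^\top(\beta_h-b)$ and the Schur complement identity $1/K_{ii}=\bar\lambda+x^\top\nabla^2F(\beta_h)^{-1}x$. ∎

**Lemma 7.4.** Each of $K_{ii}$, $\operatorname{tr}K/n$ and $\omega:=\bar\lambda+\operatorname{tr}A/n$ is $\asymp_P1$. Also,
$$\varepsilon^\top\theta_h/\sigma=\operatorname{tr}K+o_P(n).\tag{6}$$

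*Proof.* We have $r_i^h=O_P(1)$ by independence and Lemma 7.1. The noise $\sigma\varepsilon_i$ gives $r_i^h$ a bounded density, so $r_i^h\asymp_P1$. Lemma 7.3 now implies $K_{ii}=O_P(1)$.

Next, $n\,x_i^\top A_ix_i/\operatorname{tr}A_i\asymp_P1$. The upper bound is Markov's inequality. For the lower bound, Anderson's inequality reduces the claim to
$$\mathbb P(g_i^\top A_ig_i\le t\operatorname{tr}A_i)\le e\,\mathbb E e^{-g_i^\top A_ig_i/(t\operatorname{tr}A_i)}\le e(1+2/t)^{-1/2}.$$
Lemmas 7.2 and 7.3 give $\|A-A_i\|_F=O_P(h^{-5})$, so $\operatorname{tr}A_i=\operatorname{tr}A+o_P(n)$. Since $1/K_{ii}$ is bounded away from zero in probability, Lemma 7.3 yields $\omega K_{ii}\asymp_P1$. It follows that $1/\omega=O_P(1)$ and $\omega\theta_{h,i}=O_P(1)$.

Fix $\gamma>0$. By exchangeability there is $L$ such that, with probability at least $1-\gamma$, at most $\gamma n$ indices satisfy $|\theta_{h,j}|>L/\omega$. By (5) and Hölder's inequality,
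$$cn\le y^\top\theta_h\le Cn(L/\omega+\gamma^{1/4}).$$
Taking $\gamma$ small proves $\omega=O_P(1)$. Hence $K_{ii}\asymp_P1$, and exchangeability gives $n/\operatorname{tr}K=O_P(1)$.

Finally, $\|K\|\le1/h$, and $P_h(\beta_h)\le P_h(0)$ gives $\|\theta_h\|\le\|y\|/h+C\sqrt n$. Stein's formulas, applied given $(X,u)$, prove (6). In particular $\operatorname{tr}K=O_P(n)$. ∎

### 7.3 Proof of Theorem 3.1

To remove the smoothing, we must show that approximate optimizers are close to one another. The next lemma proves this whenever extra Gaussian noise raises the optimal value at second order.

**Lemma 7.5.** Fix $L\ge1$ and $\kappa>0$, and put $\eta=n^{-1/5}$ and $\delta=n^{-1/200}$. Let $\mathcal U,\mathcal W$ be compact convex sets in spaces of dimension at most $Ln$, contained in the centered balls of radius $L\sqrt n$. Suppose that $e^\top v\ge\sqrt n/L$ on $\mathcal U$ for a unit vector $e$. Let $\psi$ be continuous and convex-concave. For independent standard Gaussian $G$ and $\zeta$, define
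$$Q(v)=\max_{w\in\mathcal W}\{\psi(v,w)+w^\top Gv/\sqrt n\},\qquad V=\min_{\mathcal U}Q,$$
$$V_\eta=\mathbb E_\zeta\min_{v\in\mathcal U}\max_{w\in\mathcal W}\{\psi(v,w)+w^\top Gv/\sqrt n+\eta\zeta^\top w\}.$$
Outside an event whose probability tends to zero uniformly in $\mathcal U,\mathcal W,e,\psi$, the inequality $V_\eta\ge V+\kappa\eta^2n$ implies
$$\operatorname{diam}\{v/(e^\top v):v\in\mathcal U,\ Q(v)\le V+\delta n\}\le C(L,\kappa)\,\delta^{1/4}.$$

*Proof.* Constants may depend on $L$ and $\kappa$. Put $t=n^{0.55}$, so that $t=o(\eta^2n)$. Every optimal value below is $C\sqrt n$-Lipschitz in its Gaussian arguments. It is therefore within $t/4$ of its mean, except with probability $2e^{-cn^{0.1}}$. We may assume $\mathbb EV_\eta\ge\mathbb EV+\kappa\eta^2n-t$, since otherwise the hypothesis holds with vanishing probability.

Define
$$\mathcal A_\eta(v,w)=\psi(v,w)+\sqrt{\|v\|^2/n+\eta^2}\;g^\top w+\|w\|\,\xi^\top v/\sqrt n.$$
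Gordon's inequality and concentration give, for every nonempty compact $\mathcal V\subset\mathcal U$,
$$\mathbb E\min_{\mathcal V}\max_{\mathcal W}\mathcal A_0\le\mathbb E\min_{\mathcal V}Q+t,\qquad \mathbb E\max_{\mathcal W}\min_{\mathcal U}\mathcal A_\eta\ge\mathbb EV_\eta-t.\tag{7}$$
For the second bound, append the coordinate $\eta\sqrt n$ to $v$, exchange minimum and maximum in $V_\eta$ by the minimax theorem, and apply Gordon's inequality to the negative. The appended coordinate also produces a term $\eta\|w\|\xi_0$, whose expected effect is $O(\sqrt n)$.

Cover $\mathcal U$ by the $O(1/\delta)$ nonempty slices
$$\mathcal V_j=\{v\in\mathcal U:j\delta\le\|v\|/(e^\top v)\le(j+1)\delta\}.$$
Call a slice *active* if $\mathbb E\min_{\mathcal V_j}Q\le\mathbb EV+2\delta n$. This is a deterministic property. Fix a realization of $(g,\xi)$ with $\|g\|\le C\sqrt n$ for which the auxiliary values in (7), for $\mathcal U$ and for all slices, are within $t$ of their means.

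There are then points $w^*$ and $v_0$ such that
$$\min_{\mathcal U}\mathcal A_\eta(\cdot,w^*)\ge\mathbb EV+\kappa\eta^2n-3t,\qquad \mathcal A_0(v_0,w^*)\le\mathbb EV+2t.$$
On $\mathcal U$, the coefficient of $g^\top w$ in $\mathcal A_\eta-\mathcal A_0$ lies in $(0,L\eta^2/2]$. For large $n$ we conclude that
$$g^\top w^*\ge\kappa n/L,\qquad \min_{\mathcal U}\mathcal A_0(\cdot,w^*)\ge\mathbb EV-\delta n.$$

Each active slice contains a point where $\mathcal A_0(\cdot,w^*)\le\mathbb EV+3\delta n$. Let $v,v'$ be two such points. The function $\mathcal A_0(\cdot,w^*)$ is a convex function plus $(g^\top w^*/\sqrt n)\|\cdot\|$. Evaluating it at their midpoint gives
$$\|v\|+\|v'\|-\|v+v'\|\le C\delta\sqrt n.$$
Both norms are of order $\sqrt n$, so $\big\|v/\|v\|-v'/\|v'\|\big\|\le C\sqrt\delta$. Consequently, on the union of the active slices, $\|v\|/(e^\top v)$ varies by at most $C\sqrt\delta$.

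With probability tending to one, the set $\{Q\le V+\delta n\}$ meets only active slices. This set is convex, and so is its image under $v\mapsto v/(e^\top v)$. The norms of the points in the image are bounded and differ by at most $C\sqrt\delta$. The parallelogram identity, applied to two such points and their midpoint, bounds the diameter by $C\delta^{1/4}$. ∎

**Lemma 7.6.** For any choice of minimizers, $\|\hat\beta-\beta_h\|$, $\|\hat\beta^{/i}-\beta_h\|$ and $\|\hat\theta-\theta_h\|$ are $o_P(\sqrt n)$.

*Proof.* Restrict $\beta$ and $\theta$ to balls of twice the radius in Lemma 7.1. By (4), $\hat\beta$ and $\hat\theta$ are optimal up to $O(hn)$ for the two players in the restricted game $\Psi_h$. Also,
$$\max_\theta\Psi_0(\hat\beta^{/i},\theta)\le P^*+C\sqrt n\,|r_i|,$$
and $r_i=O_P(1)$ by independence. Thus all three vectors are optimal up to $\delta n$ with probability tending to one.

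*The effect of extra noise.* Let $\Phi(y,a)=\min_\beta\{P_h(\beta)-a^\top\beta\}$. Its Hessians in $y$ and in $a$ are $K$ and $-A$, evaluated at the corresponding minimizer. When $\|X\|\le C$, that minimizer is $Ch^{-2}$-Lipschitz in $(y,a)$. By Lemma 7.2, both Hessians are $Ch^{-8}$-Lipschitz in Frobenius norm. Since $\eta h^{-8}\to0$, integrating the heat equation gives
$$\begin{aligned}\mathbb E_\zeta\Phi(y+\eta\zeta,0)-P_h^*&=\tfrac12\eta^2(\operatorname{tr}K+o(n)),\\ P_h^*-\mathbb E_\zeta\Phi(y,\eta\tau\zeta)&=\tfrac12\eta^2\tau^2(\operatorname{tr}A+o(n)).\end{aligned}\tag{8}$$
If $\|\zeta\|\le2\sqrt p$, these perturbations move the saddle point by $o(\sqrt n)$, so it stays inside the restrictions used here and below. The other values of $\zeta$ have probability $e^{-cn}$, and all optimal values are at most $n^C(1+\|\zeta\|^2)$ in absolute value. Hence (8) also holds for the restricted games.

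*The primal vectors.* Condition on $(M,u)$. Apply Lemma 7.5 to $\Psi_h$ with Gaussian matrix $[G,\varepsilon]$, $v=(-\tau\beta,\sigma\sqrt n)$, $w=\theta$, and $e$ the last coordinate vector. By (8) and Lemma 7.4, its hypothesis holds with probability arbitrarily close to one when $\kappa$ is small. Since $e^\top v=\sigma\sqrt n$ is constant, the two primal claims follow.

*The dual vector.* If $\lambda$ has a positive limit, the claim follows from $\bar\lambda$-strong concavity in $\theta$. Suppose that $\lambda\to0$. Then $\operatorname{tr}A/n\asymp_P1$ by Lemma 7.4. Condition on $(M,y)$, and apply Lemma 7.5 to $-\Psi_h$ with Gaussian matrix $G^\top$, $v=\theta$, $w=\tau\beta$ and $e=y/\|y\|$. Restrict $\theta$ further by $y^\top\theta\ge cn/2$, with $c$ from part 3 of Lemma 7.1. By (5), this retains $\hat\theta$ and a neighborhood of $\theta_h$ whose radius has order $\sqrt n$.

The second line of (8) verifies the hypothesis. Therefore
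$$\big\|\hat\theta/(e^\top\hat\theta)-\theta_h/(e^\top\theta_h)\big\|=o_P(1).$$
By (5), the ratio of the two denominators tends to one. ∎

*Proof of Theorem 3.1.* Lemmas 7.3 and 7.6 give $\|\hat\beta^{/i}-\beta_h^{/i}\|=o_P(\sqrt n)$. This vector is independent of $x_i$, so $r_i-r_i^h=o_P(1)$. Lemma 7.6 and exchangeability give $\hat\theta_i-\theta_{h,i}=o_P(1)$. Now apply Lemmas 7.3 and 7.4. ∎

### 7.4 Proof of Theorem 4.2

For $T\in\mathcal T$, write $k=\dim T$ and $N=MU_T$.

*Step 1: $N$ has many small singular values.* Let $\gamma_0n\le j\le n/8$, so that $n-k\le j$. The first $k-2j$ rows of $N$ vanish on a subspace of dimension $2j$, which we choose as a function of those rows. Let $\Pi$ be the projection onto it. There are at most $3j$ other rows, and they are independent of $\Pi$.

Assumption 2.1 gives $\mathbb Ee^{\sqrt n\,m^\top a}\le2e^{B^2\|a\|^2/4}$. Averaging over $a\sim N(0,U_T\Pi U_T^\top/B^2)$ shows that each of the other rows satisfies
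$$\mathbb E\exp\big(n\|\Pi U_T^\top m\|^2/(2B^2)\big)\le2^{j+1}\le4^j.$$
Hence $\|N\Pi\|_F^2\le12B^2j^2/n$, except with probability $e^{-j^2}$. On this event, the $j$th smallest eigenvalue of $N^\top N$ is at most $12B^2j/n$.

A union bound makes this true for all $j$ and $T$. It follows that
$$\frac{\tau^2}n\operatorname{tr}(N^\top N+\gamma_0I)^{-1}\ge\frac{\tau^2}{13B^2}\sum_{\gamma_0n\le j\le n/8}\frac1j>1$$
if $\gamma_0$ is a small constant. Thus there is $s\in[\sqrt{\gamma_0},\tau]$ such that
$$\frac{\tau^2}n\operatorname{tr}(N^\top N+s^2I)^{-1}=1.$$
Condition on such an $M$, and define $\pi_i=(\tau^2/n)[(NN^\top+s^2I)^{-1}]_{ii}$. Then $\sum_i\pi_i=1+\tau^2\gamma/s^2$.

*Step 2: one subspace and one sign pattern.* Fix a diagonal matrix $\Lambda$ of signs, and let $q=\sum_i\Lambda_{ii}\pi_i$. We claim that, with conditional probability at least $1/2$,
$$(w^\top\Lambda w-q)^2\le C\big(\|X_T^\top w\|+\gamma+n^{-1/2}\big)\quad\text{for all unit }w.\tag{9}$$
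By Gordon's inequality, it suffices to prove this with probability $0.9$ after replacing $\|X_T^\top w\|$ by
$$\mathcal A(w)=\max_{\|v\|=1}\big\{w^\top Nv+\tau\xi^\top v/\sqrt n\big\}-\tau g^\top w/\sqrt n.$$

Consider the Gaussian vectors
$$v^*=\frac\tau{\sqrt n}(N^\top N+s^2I)^{-1}(N^\top g+s\xi),\qquad w^*=\frac\tau{\sqrt n}(NN^\top+s^2I)^{-1}(sg-N\xi).$$
They satisfy $\tau g/\sqrt n-Nv^*=sw^*$. The quadratic forms
$$\|v^*\|^2,\qquad \tau\xi^\top v^*/\sqrt n,\qquad \|w^*\|^2,\qquad w^{*\top}\Lambda w^*$$
have means $1$, $s$, $\sum_i\pi_i$ and $q$, and variances at most $C/n$. With probability $0.9$, all four are within $Cn^{-1/2}$ of their means and $\|g\|\le2\sqrt n$. Taking $v=v^*/\|v^*\|$ then gives, for every unit $w$,
$$\mathcal A(w)\ge s(1-w^\top w^*)-Cn^{-1/2}\ge\frac s2\|w-w^*\|^2-C(\gamma+n^{-1/2}).$$
Since $|w^\top\Lambda w-q|\le C\|w-w^*\|+Cn^{-1/2}$, the claim follows.

*Step 3: uniformity.* By Gaussian isoperimetry, except with probability $e^{-(L+1)n}$, there is a matrix $X'$ satisfying (9) with $\|X-X'\|_F\le C$. A union bound gives such a matrix for every $T$ and each of the $2^n$ choices of $\Lambda$.

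Apply (9) for $X'$ to the eigenvectors of $\Omega$, and average using its eigenvalues as weights. Jensen's inequality gives
$$(\operatorname{tr}\Lambda\Omega-q)^2\le C\big(\|\Omega^{1/2}X_T'\|_F+\gamma+n^{-1/2}\big)\le C\big(\|\Omega^{1/2}X_T\|_F+\|\Omega\|^{1/2}+\gamma\big),$$
where we used $\|\Omega\|\ge1/n$. Choosing $\Lambda_{ii}$ to be the sign of $\Omega_{ii}-\pi_i$ proves the theorem. ∎

### 7.5 Proof of Theorem 4.1

We first record a relation that holds for every $R$. Condition on $(X,u)$, with $X$ as in part 1 of Lemma 7.1. Then $\|\hat\theta\|\le C\sqrt n$ for every $y$. Stein's formulas for $\lambda\hat\theta/\sigma$, together with $\|J\|_F^2\le d$, give
$$\mathbb E[d\mid X,u]\le Cn\lambda,\qquad \mathbb E\big[(\lambda\varepsilon^\top\hat\theta/\sigma-d)^2\mid X,u\big]\le Cn\lambda.\tag{10}$$
By (6) and Lemma 7.6,
$$d=\lambda\operatorname{tr}K+o_P(n\lambda)\qquad\text{if }n\lambda\to\infty.\tag{11}$$
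Together with Lemma 7.4, these relations prove that conditions 2 and 3 are equivalent.

If $n\lambda$ is bounded along a subsequence, ALO is not consistent. This is immediate when $\lambda=0$, and otherwise follows from Theorem 4.3, proved below. It remains to assume $n\lambda\to\infty$ and show that
$$\frac1n\sum_j|J_{jj}/\lambda-K_{jj}|=o_P(1).\tag{12}$$
Exchangeability and Theorem 3.1 then give consistency.

We use the smoothing $S(\beta)=\sum_j\varphi((D\beta)_j)$, where $\varphi$ is the Moreau envelope of $|\cdot|$ with parameter $h$. Let $\mathcal T$ consist of the subspaces $F_E=\ker D_E$, where $E$ ranges over sets of rows. There are at most $e^{Cn}$ of them.

*Step 1: the selected model.* Choose $\hat\beta$ to be an extreme point of the compact solution set. Let $a=\operatorname{sign}(D\hat\beta)$, and let $E$ be the zero set of $a$. The matrix $X$ is injective on $F_E$. Otherwise the objective would be affine, and hence constant, on a short segment centered at $\hat\beta$.

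Thus $\hat\beta$ equals
$$\beta_a=\arg\min_{\beta\in F_E}\big\{\tfrac12\|y-X\beta\|^2+\lambda a^\top D\beta\big\},$$
which is affine in $y$. Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. Therefore $J$ is almost surely the projection onto $(XF_E)^\perp$, as in [18], and $\dim F_E=n-d$.

*Step 2: a subspace on which both regularizers are flat.* Put
$$\mathcal J=\{j:|(D\beta_h)_j|\le\sqrt h\},\qquad T=F_{E\cup\mathcal J}.$$
Lemma 7.6 gives $\|D_{\mathcal J}\hat\beta\|=o_P(\sqrt n)$. We claim that
$$\dim T=n-d-o_P(n).\tag{13}$$

Fix $\gamma>0$. Consider any fixed pair $(a,\mathcal J)$ for which $X$ is injective on $F_E$ and $D_{\mathcal J}$ has rank at least $\gamma n$ on $F_E$. The space $F_E$ is spanned by indicators of disjoint clusters of coordinates. At least $\gamma n$ of these indicators have a nonzero image under $D_{\mathcal J}$, and these images have integer entries. If $\Pi_E$ is the projection onto $F_E$, summing over these clusters $\mathcal C$ gives
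$$\|D_{\mathcal J}\Pi_E\|_F^2\ge\sum_{\mathcal C}\frac1{|\mathcal C|}\ge\frac{(\gamma n)^2}p.$$
Since $\|D\|\le C$, this matrix has at least $c_\gamma n$ singular values that are at least $c_\gamma$.

Given $(X,u)$ with $\|X\|\le C$, the vector $\beta_a$ is Gaussian with covariance at least $c\Pi_E$. By (3), for small $t$,
$$\mathbb P\big(\|D_{\mathcal J}\beta_a\|\le t\sqrt n\mid X,u\big)\le(C_\gamma t)^{c_\gamma n}.$$
For a sufficiently small constant $t$, this survives a union bound over the $e^{Cn}$ pairs. As $\gamma$ was arbitrary, (13) follows.

The Hessian $\nabla^2R_h(\beta_h)$ is a weighted sum of the outer products of the rows of $D$. For $j\notin\mathcal J$, the weight is
$$h^{-1}\mathbb P_Z\big(|(D(\beta_h+hZ))_j|\le h\big)\le2h^{-1}e^{-c/h}\le h$$
for large $n$. The rows in $\mathcal J$ vanish on $T$. Since $X^\top KX\preceq\Gamma$ and $T\subset F_E$, we obtain
$$\operatorname{tr}(X_T^\top KX_T)\le Chn,\qquad JX_T=0.\tag{14}$$

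*Step 3: the case $\lambda\to0$.* By (10) and (13), $1-\dim T/n=o_P(1)$. Apply Theorem 4.2 to $J/d$ and to $K/\operatorname{tr}K$, with the same $T$. Their operator norms are at most $1/d$ and $1/(h\operatorname{tr}K)$, both of which are $o_P(1)$. By (14),
$$\sum_j\Big|\frac{J_{jj}}d-\frac{K_{jj}}{\operatorname{tr}K}\Big|=o_P(1).$$
Together with (11) and $\operatorname{tr}K/n\asymp_P1$, this proves (12).

*Step 4: the case of a positive limit.* Now $d/n\asymp_P1$. For each fixed $\gamma>0$, (3) and a net argument show that the least singular value of $X_T$ is at least $c_\gamma$, simultaneously for all $T\in\mathcal T$ with $\dim T\le(1-\gamma)n$. Indeed, on $\|X\|\le C$, the failure probability at level $t$ is at most $e^{Cn}(C/t)^{(1-\gamma)n}(Ct)^n$.

Let $\Pi$ be the projection onto $(XT)^\perp$ for our subspace $T$. Then (14) implies $\operatorname{tr}((I-\Pi)K)=o_P(n)$. Since $0\preceq\lambda K\preceq I$, relations (11) and (13) give
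$$\|\lambda K-\Pi\|_F^2\le\operatorname{tr}\Pi-\lambda\operatorname{tr}K+2\lambda\operatorname{tr}((I-\Pi)K)=o_P(n).$$
Also $\|\Pi-J\|_F^2=\operatorname{tr}\Pi-d=o_P(n)$. This proves (12). ∎

### 7.6 Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* Condition on $(X,u)$ as in (10), with $\|u\|\le C\sqrt n$. Put $Y=\lambda\varepsilon^\top\hat\theta/\sigma$. Stein's formula gives $\mathbb E[Y\mid X,u]=\mu$.

The gradient of $\varepsilon^\top\theta_h$ in $\varepsilon$ is $\theta_h+\sigma K\varepsilon$. By the Gaussian Poincaré inequality, the conditional variance of $\varepsilon^\top\theta_h$ is at most $Cn/h^2=o(n^2)$. Lemma 7.6 therefore shows that $Y/(n\lambda)$ is within $o_P(1)$ of a function of $(X,u)$. The bound $|Y|/(n\lambda)\le C\|\varepsilon\|/\sqrt n$ gives uniform integrability, so that function may be taken to be $\mu/(n\lambda)$. Using (6), we obtain
$$Y=\mu+o_P(n\lambda),\qquad \mu=\lambda\operatorname{tr}K+o_P(n\lambda).\tag{15}$$
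In particular, $\mu/(n\lambda)\asymp_P1$.

Fix $s\in(0,1)$. The map
$$\varepsilon\mapsto\varepsilon-s\lambda\hat\theta(u+\sigma\varepsilon)/\sigma$$
is the identity minus a strict contraction, so it is a bi-Lipschitz bijection. Its Jacobian determinant is $\det(I-sJ)=(1-s)^d$. Changing variables in the Gaussian integral gives the exact identity
$$\mathbb E\Big[(1-s)^d\exp\Big(sY-\frac{s^2\lambda^2\|\hat\theta\|^2}{2\sigma^2}\Big)\,\Big|\,X,u\Big]=1.$$
Here $\lambda^2\|\hat\theta\|^2=O(1/n)$, and $e^{|Y|}$ has a bounded second moment. By (15),
$$\mathbb E[(1-s)^d\mid X,u]-e^{-s\mu}=o_P(1).$$
Since $\mu\le Cn\lambda$ is bounded, convergence of these generating functions implies convergence in total variation. In particular, $\mathbb P(d=0)$ stays away from zero. On that event $J=0$, so ALO is not consistent. ∎

*Proof of Theorem 4.4.* For orthogonal $O$, the data $(OX,Oy)$ have the same law as $(X,y)$. This rotation replaces $J$ and $K$ by $OJO^\top$ and $OKO^\top$. Given the spectrum of either matrix, its $i$th diagonal entry is therefore distributed as its quadratic form at a uniform unit vector. The conditional mean is the trace divided by $n$. The conditional variance is at most $2/n^2$ times the squared Frobenius norm.

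Since $\|K\|\le1/h$, we get $K_{ii}=\operatorname{tr}K/n+o_P(1)$. Theorem 3.1 now gives part 1.

If $n\lambda\to\infty$, then $d\to\infty$ in probability by (11). Since $\|J\|_F^2\le d$, we have $nJ_{ii}/d\to1$ in probability. Together with (11) and part 1, this proves part 2.

In part 3, $J$ is a uniformly oriented projection of rank $d$. Given $d$, the variable $Q_i/n$ has the $\mathrm{Beta}(d/2,(n-d)/2)$ law, so $Q_i$ converges in law to $\chi^2_d$. Finally, $\tilde r_i=n\lambda\hat\theta_i/Q_i$, and part 1 together with (15) gives $n\lambda\hat\theta_i=\mu r_i+o_P(1)$. ∎
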